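\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short convergence proof for the two-grid method\\ of a one-dimensional nonlocal model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite difference schemes for the one-dimensional peridynamic model lead to Toeplitz matrices in which the ratio of the diagonal to the first off-diagonal entry can be arbitrarily large. For the constant kernel, Chen and Deng [\emph{SIAM J. Matrix Anal. Appl.}, 38 (2017), pp.~869--890] showed that the two-grid method with linear interpolation, Galerkin coarsening and damped Jacobi smoothing nevertheless converges uniformly. We give a short, self-contained proof of their theorem. Its main step writes a difference between neighboring nodes as a combination of two longer differences, and no generating functions or case distinctions are needed. For a damping parameter $0<\omega<1$ and $0<\eta\le 2\omega(1-\omega)$, we bound the convergence factor in the energy norm by $\sqrt{1-\eta/4}$, in place of $\sqrt{1-\eta/6}$. The bound holds for every horizon, every uniform mesh with an odd number $N\ge3$ of unknowns, and every nonnegative nonincreasing kernel with positive finite second moment.
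\end{abstract}

\noindent\textbf{Key words.} two-grid method, nonlocal model, Toeplitz matrices

\section{Introduction}

In peridynamics \cite{Silling} and nonlocal diffusion \cite{DGLZ}, each point interacts with all points within a distance $\delta$, called the horizon. On a uniform one-dimensional mesh of size $h$, the scheme of Tian and Du \cite{TianDu} turns such a model into a symmetric Toeplitz system whose bandwidth is about $\delta/h$. In applications $\delta$ may be fixed or may shrink with $h$, so one wants a solver whose convergence rate is independent of both parameters.

The algebraic theory of Brandt \cite{Brandt} and of Ruge and St\"uben \cite{RugeStuben} derives the convergence of the two-grid method (TGM) from a smoothing property and an approximation property. Let $a_0$ and $a_1$ be the diagonal and first off-diagonal entries of the matrix. For weakly diagonally dominant Toeplitz matrices, including those of fractional diffusion, the approximation property was proved in \cite{ChanChangSun,CWCD,PangSun} with a constant proportional to $a_0/|a_1|$. For the peridynamic model with constant kernel, this ratio grows like $\delta/h$.

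Chen and Deng \cite[Theorem 3.11]{ChenDeng} removed the dependence on this ratio. For the constant kernel and $\delta=ch^\beta$, with $c>0$ and $\beta\ge0$, they bounded the convergence factor by $\sqrt{1-\eta/6}$, where $\eta$ is the smoothing constant. They split the matrix into Laplacian-like matrices and compare their sum with the ordinary discrete Laplacian. The comparison uses the Grenander--Szeg\H{o} theorem and an estimate of a trigonometric sum on three separate frequency ranges. Later work treats two-grid methods for other discretizations \cite{CCS,CES} and, through Fourier multiplier estimates, a horizon-robust preconditioner for finite elements \cite{LNZZ}. The proof in \cite{ChenDeng} is the only one we know for the present theorem.

We keep the splitting and the goal of comparing with the Laplacian, both from \cite{ChenDeng}, and replace the Fourier analysis by the identity
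\[
\nu_{i+1}-\nu_i=(\nu_{i+j}-\nu_i)-(\nu_{i+j}-\nu_{i+1}).
\]
Squaring it, and summing against the weights of the scheme, gives the comparison at once. This is an instance of the path method for Dirichlet forms of Diaconis and Saloff-Coste \cite{DSC}, and our contribution is its use in this problem. The argument needs only that the weights do not increase with distance. It therefore covers nonincreasing kernels and all ratios $\delta/h$ together, and it lowers the constant $6$ to $4$.

Section 2 sets up the scheme and the TGM. Section 3 contains the proof, including the standard multigrid steps, so that no outside result is used. Section 4 gives closing comments.

\section{Preliminaries: the scheme and the two-grid method}

\subsection{The nonlocal operator and its discretization}

Let $\Omega=(0,b)$ and $\delta>0$. We consider $-\mathcal L_\delta u=f$ in $\Omega$, with $u$ prescribed outside $\Omega$, where
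\[
\mathcal L_\delta u(x)=\int_0^\delta\bigl(u(x+s)-2u(x)+u(x-s)\bigr)\gamma_\delta(s)\,ds .
\]
Throughout, the kernel $\gamma_\delta:(0,\infty)\to[0,\infty)$ vanishes for $s\ge\delta$ and satisfies
\begin{equation}\label{kernel}
\gamma_\delta\ \text{is nonincreasing},\qquad 0<\int_0^\delta s^2\gamma_\delta(s)\,ds<\infty .
\end{equation}
The kernel of \cite{ChenDeng}, equal to $3\delta^{-3}$ on $(0,\delta)$, is of this type.

Let $N=2n+1$ with $n\ge1$, let $h=b/(N+1)$, and let $\phi_j(s)=\max\{0,1-|s/h-j|\}$ be the hat function at $jh$. The scheme of \cite{TianDu}, in the form \cite[(2.7)]{ChenDeng}, is
\begin{equation}\label{weights}
\mathcal L_\delta^hu_i=\sum_{j\ge1}w_j(u_{i+j}-2u_i+u_{i-j}),\qquad
w_j=\int_0^\infty\psi_j\gamma_\delta\,ds,\quad \psi_j(s)=\frac{s\,\phi_j(s)}{jh}.
\end{equation}
By \eqref{kernel}, the weights are finite and nonnegative, and $w_1>0$. They vanish for $j>\lceil R\rceil$, where $R=\delta/h$. After the prescribed values are moved to the right-hand side, the stiffness matrix is
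\begin{equation}\label{matrix}
A=(a_{|i-k|})_{i,k=1}^N,\qquad a_0=2\sum_{j\ge1}w_j,\qquad a_j=-w_j\quad(j\ge1).
\end{equation}
For the constant kernel, evaluating the integrals in \eqref{weights} gives the entries listed in \cite[(2.14)--(2.15)]{ChenDeng}. We shall not need their explicit values.

Write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|\nu\|_M^2=(M\nu,\nu)$. Extend each $\nu\in\mathbb R^N$ by zero to all integer indices, and put
\[
d_j(\nu)=\sum_{i\in\mathbb Z}(\nu_{i+j}-\nu_i)^2=2\|\nu\|^2-2\sum_{i\in\mathbb Z}\nu_i\nu_{i+j},\qquad j\ge0 .
\]
Multiplying by $w_j$, summing, and using $d_j(\nu)\le4\|\nu\|^2$, we get
\begin{equation}\label{energy}
\|\nu\|_A^2=\sum_{j\ge1}w_jd_j(\nu)\le 2a_0\|\nu\|^2 .
\end{equation}
The equality is the splitting \cite[(3.6)]{ChenDeng}, written for quadratic forms. It shows that $A$ is positive definite, because $w_1>0$ and $d_1(\nu)>0$ for $\nu\ne0$.

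\subsection{Two-grid method}

The prolongation $P:\mathbb R^n\to\mathbb R^N$ is linear interpolation:
\[
(Py)_{2i}=y_i\quad(1\le i\le n),\qquad (Py)_{2i+1}=\tfrac12(y_i+y_{i+1})\quad(0\le i\le n),
\]
with $y_0=y_{n+1}=0$. The restriction is $\frac12P^T$, and the Galerkin coarse matrix is $\frac12P^TAP$. The coarse grid correction and the damped Jacobi step have the error matrices
\begin{equation}\label{TK}
T=I-P(P^TAP)^{-1}P^TA,\qquad K=I-\omega D^{-1}A,\quad D=a_0I .
\end{equation}
The convergence factor of the TGM is $\|KT\|_A$. When $N=2^J-1$, our $A,P,T,K$ are the matrices $A_J,I_{J-1}^J,T^J,K_J$ of \cite{ChenDeng}.

\section{Convergence of the TGM for the nonlocal model}

We begin with three lemmas. The first says that the weights inherit the monotonicity of the kernel. Its proof is the classical single-crossing argument (see, e.g., \cite{KarlinNovikoff}).

\begin{lemma}\label{mono}
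Under \eqref{kernel}, the weights \eqref{weights} satisfy $w_j\ge w_{j+1}$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Each $\phi_j$ has area $h$ and is symmetric about $jh$, so each $\psi_j$ has integral $h$. Hence $q=\psi_j-\psi_{j+1}$ has integral zero. Moreover, $q\ge0$ on $(0,jh]$ and $q\le0$ on $[(j+1)h,\infty)$, while $q(s)/s$ is affine in between. So for some $s_*>0$ we have $q\ge0$ to the left of $s_*$ and $q\le0$ to the right. The function $\gamma_\delta-\gamma_\delta(s_*)$ has the same signs, and therefore
\[
w_j-w_{j+1}=\int_0^\infty q(s)\bigl(\gamma_\delta(s)-\gamma_\delta(s_*)\bigr)\,ds\ge0 . \qedhere
\]
\end{proof}

The second lemma is the main step.

\begin{lemma}\label{compare}
Let $A$ be given by \eqref{kernel}--\eqref{matrix}. Then
\[
\frac{a_0}{2}\,d_1(\nu)\le4\|\nu\|_A^2\qquad\forall\,\nu\in\mathbb R^N .
\]
\end{lemma}

\begin{proof}
Write $d_j=d_j(\nu)$. For $j\ge1$,
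\[
(\nu_{i+1}-\nu_i)^2\le2(\nu_{i+j}-\nu_i)^2+2(\nu_{i+j}-\nu_{i+1})^2 ,
\]
and summation over $i\in\mathbb Z$ gives $d_1\le2d_j+2d_{j-1}$. Multiply by $w_j$ and sum over $j\ge1$. By $d_0=0$, Lemma \ref{mono} and \eqref{energy},
\[
\frac{a_0}{2}\,d_1\le2\sum_{j\ge1}(w_j+w_{j+1})\,d_j\le4\sum_{j\ge1}w_jd_j=4\|\nu\|_A^2 . \qedhere
\]
\end{proof}

The third is the usual interpolation estimate \cite{ChanChangSun,CWCD,PangSun}.

\begin{lemma}\label{interp}
For $\nu\in\mathbb R^N$, let $\nu^c=(\nu_2,\nu_4,\dots,\nu_{2n})^T$. Then $\|\nu-P\nu^c\|^2\le\frac12d_1(\nu)$.
\end{lemma}

\begin{proof}
The even components of $\nu-P\nu^c$ vanish. For the odd ones,
\[
\Bigl(\frac{(\nu_{2i+1}-\nu_{2i})+(\nu_{2i+1}-\nu_{2i+2})}{2}\Bigr)^2
\le\frac{(\nu_{2i+1}-\nu_{2i})^2+(\nu_{2i+2}-\nu_{2i+1})^2}{2}.
\]
In the sum over $0\le i\le n$, each difference of neighboring components occurs once.
\end{proof}

The theorem now follows by the argument of \cite{Brandt,RugeStuben}, which we write out.

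\begin{theorem}\label{main}
Let $\delta>0$, let $N\ge3$ be odd, and let $A$ be given by \eqref{weights}--\eqref{matrix} with a kernel satisfying \eqref{kernel}. Let $0<\omega<1$ and $0<\eta\le2\omega(1-\omega)$. Then
\begin{equation}\label{smooth}
\|K\nu\|_A^2\le\|\nu\|_A^2-\eta\|A\nu\|_{D^{-1}}^2\qquad\forall\,\nu\in\mathbb R^N,
\end{equation}
and
\begin{equation}\label{rate}
\|KT\|_A\le\sqrt{1-\eta/4}<\sqrt{1-\eta/6}<1 .
\end{equation}
In particular, this holds for the constant kernel with $\delta=ch^\beta$, for all $c>0$ and $\beta\ge0$.
\end{theorem}

\begin{proof}
Applying \eqref{energy} to the vector $A\nu$, we find
\[
\|K\nu\|_A^2=\|\nu\|_A^2-\frac{2\omega}{a_0}\|A\nu\|^2+\frac{\omega^2}{a_0^2}\|A\nu\|_A^2
\le\|\nu\|_A^2-\frac{2\omega(1-\omega)}{a_0}\|A\nu\|^2 ,
\]
which gives \eqref{smooth}.

Now let $e=T\nu$. By \eqref{TK}, $P^TAe=0$ and $\nu-e$ lies in the range of $P$. Thus $e$ is $A$-orthogonal to that range, and $\|e\|_A\le\|\nu\|_A$. This orthogonality, the Cauchy--Schwarz inequality, and Lemmas \ref{interp} and \ref{compare} yield
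\[
\|e\|_A^4=(Ae,\,e-Pe^c)^2\le\|Ae\|_{D^{-1}}^2\cdot\frac{a_0}{2}\,d_1(e)\le4\,\|Ae\|_{D^{-1}}^2\|e\|_A^2 .
\]
Hence $\|Ae\|_{D^{-1}}^2\ge\frac14\|e\|_A^2$, and \eqref{smooth} gives
\[
\|KT\nu\|_A^2=\|Ke\|_A^2\le(1-\eta/4)\|e\|_A^2\le(1-\eta/4)\|\nu\|_A^2 . \qedhere
\]
\end{proof}

\begin{remark}
Lemma 3.10 of \cite{ChenDeng} gives $m\,d_1\le2(d_1+\dots+d_m)$. For equal weights this is sharper than Lemma \ref{compare} by a factor of $2$, and we neither use nor reprove it. Our final constant is smaller because we keep all the weights, whereas \cite{ChenDeng} drops the last two and loses a factor of up to $3$. Our proof also covers the range $1<R<2$, where $w_2>0$, although the arXiv version of \cite{ChenDeng} treats $A$ as tridiagonal there.
\end{remark}

\begin{remark}
Lemma \ref{mono} also gives $\frac{a_0}{2}d_1(\nu)\le\lceil R\rceil w_1d_1(\nu)\le\lceil R\rceil\|\nu\|_A^2$. So the constant $4$ in Lemma \ref{compare} and in \eqref{rate} can be replaced by $\min\{4,\lceil R\rceil\}$. This recovers the two bounds of \cite[Theorem 3.9]{ChenDeng} as well. Their constants are $\max\{1,2c\}\ge\lceil R\rceil$, for $\beta\ge1$ and $h\le1$, and $648b^2/c^2>4$, for $\delta=c<b$.
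\end{remark}

\section{Conclusions}

For the one-dimensional scheme \eqref{weights} with a kernel satisfying \eqref{kernel}, the uniform convergence of the TGM comes from two facts: the weights are nonincreasing, and $d_1\le2d_j+2d_{j-1}$. The ratio $a_0/|a_1|$ never has to be estimated. Our result concerns the two-grid method with an exact coarse solve. Galerkin coarse matrices need not have nonpositive off-diagonal entries, so Lemma \ref{compare} does not apply directly to the coarser levels, and we make no claim about the V-cycle.

\end{document}
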